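# Logarithmic Barriers for Laplacian Proxies of Distributional Total Variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The total variation of a distributional graph signal is a minimum over couplings, and in graph neural networks it is replaced by a Laplacian quadratic form. Ji, Lee, Zhao, Tay and Yang bound the former by a multiple of the square root of the latter. We ask how far this improves if each distribution on $m$ labels is first sent to $\mathbb R^N$ by an arbitrary feature map, where $m\le N\le 2m-2$. We show that the exponent $1/2$ can be raised to $N/(2m-2)$ up to a logarithmic factor, and that such a factor is unavoidable. For $N=2m-2$, we characterize the possible monotone, slowly varying losses. In this case, for fixed $m$, the best approximation factor on probabilities that are multiples of $1/q$ is $\Theta(\log^2q)$. For smaller $N$, we determine the power of the logarithm within a factor $3/2$. The lower bounds follow from a sharp packing theorem: for fixed $d<N$, the least diameter of an image of $\{1,\dots,n\}^d$ in $\mathbb R^N$ with pairwise distances at least $\|x-y\|^{d/N}$ is $\Theta(n^{d/N}\log n)$.

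## I. Introduction

We study how accurately a Laplacian quadratic form can measure the smoothness of label distributions on a graph. In node classification, a graph neural network outputs a distribution on $m$ labels at every node. Ji et al. [1] regard these distributions as the marginals of a random labeling. Their total variation $\mathcal T_G$ is the least expected number of edges whose ends receive different labels. For training, they use the quadratic form $\mathcal T_{G,2}=\operatorname{Tr}(X^\top L_GX)$, where $X$ is the matrix of probabilities and $L_G$ is the Laplacian.

This substitution is justified by [1, Theorem 1]. Together with the coupling of Kleinberg and Tardos [2], that theorem gives
$$\tfrac12\mathcal T_{G,2}\le \mathcal T_G\le C\,\mathcal T_{G,2}^{1/2},\tag{1}$$
where $C$ depends on $G$ and $m$. The square root makes the guarantee weakest for smooth signals, which are the signals that regularization aims to produce.

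One may try to improve (1) by transforming each row of $X$ into $N$ features before applying $L_G$. This leads to embeddings of *snowflakes*, i.e., metrics $\|x-y\|^\alpha$ with $\alpha<1$. Assouad's curves [4] remove the square root when $N=3(m-1)$. For $N=2m-2$, classical arguments [5]–[7] exclude a constant-factor approximation. They do not identify the size of the loss, and comparing volumes detects no loss that grows with the precision.

Our main contribution is to find this loss. We prove a sharp packing theorem in the critical dimension, which gives a logarithmic lower bound for every feature map with $m\le N\le 2m-2$. We match the bound when $N=2m-2$. For smaller $N$, we match it up to the power of the logarithm.

Section II introduces feature maps and their profiles. Section III states the results and relates them to earlier work, and Section IV concludes. The proofs are in the Appendix.

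## II. Laplacian proxies

In this section, we recall the total variation of [1] and formalize what it means to improve (1).

### A. Total variation of marginals

Let $G=(\mathcal V,\mathcal E)$ be a finite undirected graph with at least one edge. Let $\mathbb S=\{1,\dots,m\}$ with $m\ge2$, and let $\mathcal P(\mathbb S)$ be the set of distributions on $\mathbb S$. For marginals $\mathscr N=(\mu_v)_{v\in\mathcal V}$, put
$$\mathcal T_G(\mathscr N)=\min\sum_{uv\in\mathcal E}\Pr(x_u\ne x_v),$$
where the minimum is over random labelings with $x_v\sim\mu_v$ for all $v$.

Write $\delta(\mu,\nu)=\frac12\sum_s|\mu(s)-\nu(s)|$. Random labels with laws $\mu,\nu$ disagree with probability at least $\delta(\mu,\nu)$, with equality for some coupling. Moreover, any finite family in $\mathcal P(\mathbb S)$ has a coupling in which each pair disagrees with probability at most $2\delta$ ([2]; see also [3, Theorem 2]). Hence
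$$\sum_{uv\in\mathcal E}\delta(\mu_u,\mu_v)\le\mathcal T_G(\mathscr N)\le2\sum_{uv\in\mathcal E}\delta(\mu_u,\mu_v).\tag{2}$$

### B. Feature maps and profiles

A *feature map with $N$ channels* is any map $\phi:\mathcal P(\mathbb S)\to\mathbb R^N$. If $Y$ has rows $\phi(\mu_v)$, the associated *Laplacian proxy* is
$$\mathcal Q_{G,\phi}(\mathscr N)=\operatorname{Tr}(Y^\top L_GY)=\sum_{uv\in\mathcal E}|\phi(\mu_u)-\phi(\mu_v)|^2 .$$
Throughout, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the maximum norm.

**Definition 1.** A nondecreasing function $\omega:[0,1]\to[0,1]$ with $\omega(0)=0$ is a *profile*. It is *achievable with $N$ channels* if there are a feature map $\phi$ into $\mathbb R^N$ and $c\in(0,1]$ such that, for all $G$ and $\mathscr N$,
$$c\,\omega\!\left(\frac{c\,\mathcal T_G(\mathscr N)}{|\mathcal E|}\right)\le\frac{\mathcal Q_{G,\phi}(\mathscr N)}{|\mathcal E|}\le\frac{\mathcal T_G(\mathscr N)}{|\mathcal E|}.\tag{3}$$

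Thus the profile $t^{1/\theta}$ corresponds to the exponent $\theta$ in (1). When $G$ is a single edge, (3) reads
$$c\,\omega\big(c\,\delta(\mu,\nu)\big)\le|\phi(\mu)-\phi(\nu)|^2\le\delta(\mu,\nu).\tag{4}$$

**Lemma 1.** *If $\omega(t)/t$ is nondecreasing and (4) holds for all $\mu,\nu$, then (3) holds with $c/4$ in place of $c$.*

**Example 1.** The map $\phi(\mu)=\mu/\sqrt2$ has $m$ channels and proxy $\mathcal T_{G,2}/2$. It satisfies $2\delta^2/m\le|\phi(\mu)-\phi(\nu)|^2\le\delta$, so it achieves the profile $t^2$.

## III. Limits of Laplacian proxies

In this section, we state the results for arbitrary marginals and then for marginals of finite precision. Both lower bounds come from the packing theorem in Section III-C.

### A. The best profile

Call a nondecreasing function $\eta:(0,1]\to(0,1]$ a *loss* if it is slowly varying, i.e., $\eta(t/2)/\eta(t)\to1$ as $t\to0$. The basic examples are $\eta(t)=\log^{-p}(e/t)$ with $p\ge0$.

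**Theorem 1.** *Let $m\le N\le2m-2$ and $\beta=(m-1)/N$. For a loss $\eta$, put $\omega(t)=t^{2\beta}\eta(t)^2$.*

*(a) If $\omega$ is achievable with $N$ channels, then*
$$\sum_{j\ge0}\eta(2^{-j})<\infty.\tag{5}$$

*(b) If $N=2m-2$ and (5) holds, then $\omega$ is achievable with $N$ channels.*

*(c) If $N<2m-2$ and $\eta(t)=\log^{-p}(e/t)$ with $p>3/2$, then $\omega$ is achievable with $N$ channels.*

For the profiles $t^{2\beta}\log^{-2p}(e/t)$, the theorem gives the following.

| Channels | Impossible | Achievable |
|---|---|---|
| $N=2m-2$ | $p\le1$ | $p>1$ |
| $m\le N<2m-2$ | $p\le1$ | $p>3/2$ |

We do not settle the range $1<p\le3/2$ in the second row.

In both rows, an exponent $\theta>0$ can replace $1/2$ in (1) exactly when $\theta<N/(2m-2)$. With the $m$ channels used in [1], the supremum is $m/(2m-2)$, and it is not attained.

### B. Marginals of finite precision

Suppose that all probabilities are multiples of $1/q$. Let $D(m,q)$ be the infimum of the numbers $D$ for which some feature map with $2m-2$ channels satisfies
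$$\mathcal Q_{G,\phi}(\mathscr N)\le\mathcal T_G(\mathscr N)\le D\,\mathcal Q_{G,\phi}(\mathscr N)$$
for all graphs and all such marginals.

**Theorem 2.** *For all integers $m,q\ge2$,*
$$c_m\log^2q\le D(m,q)\le C\log^2q,$$
*where $c_m>0$ depends only on $m$ and $C$ is absolute.*

For binary labels, the proxy of [1] has two channels and loses a factor of order $q$. The best proxy with two channels loses a factor of order $\log^2q$.

### C. Packing a grid in the critical dimension

For $J\ge1$, let $\mathbb D_J=[0,1)^d\cap2^{-J}\mathbb Z^d$.

**Theorem 3.** *Let $1\le d<N$, $\beta=d/N$ and $\kappa=(1-\beta)/2$. Let $\eta_1,\dots,\eta_J>0$ satisfy $2^{-\kappa}\eta_j\le\eta_{j+1}\le\eta_j$. Consider maps $f:\mathbb D_J\to\mathbb R^N$ such that, for $1\le j\le J$,*
$$\|x-y\|\ge2^{-j}\ \Longrightarrow\ |f(x)-f(y)|\ge\eta_j2^{-\beta j}.\tag{6}$$
*The least possible diameter of $f(\mathbb D_J)$ lies between $c\sum_j\eta_j$ and $C\sum_j\eta_j$, where $c,C>0$ depend only on $d$ and $N$.*

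A volume comparison at scale $2^{-j}$ gives only the lower bound $c\eta_j$. The theorem says that the costs of the different scales add up. The hypothesis $d<N$ is needed, as the identity map shows.

**Corollary 1.** *Let $1\le d<N$, $d/N\le\alpha\le1$ and $n\ge2$. If $f:\{1,\dots,n\}^d\to\mathbb R^N$ satisfies $\|x-y\|^\alpha\le|f(x)-f(y)|\le D\|x-y\|^\alpha$, then*
$$D\ge c_{d,N}\min\{\log n,\ (\alpha-d/N)^{-1}\},$$
*where $0^{-1}=\infty$. For $\alpha=1/2$, $N=2d$ and fixed $d$, the least possible $D$ is $\Theta(\log n)$.*

### D. Further discussions

The lower bounds do not depend on the graph or on the use of the Laplacian. Fix any $G$, allow a different map $\phi_v$ into $\mathbb R^N$ at each node, and allow any positive semidefinite form $\mathcal Q=|\sum_vA_v\phi_v(\mu_v)|^2$. Put $\mu$ at a non-isolated node $v$ and $\nu$ elsewhere, so that $\mathcal T_G=\deg(v)\delta(\mu,\nu)$. If $\mathcal Q\le\mathcal T_G$, then $\mathcal Q$ vanishes when $\mu=\nu$, and hence
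$$\mathcal Q=|A_v\phi_v(\mu)-A_v\phi_v(\nu)|^2.$$
Since $A_v$ has rank at most $N$, we are back to a single edge, which is all that our lower bounds use.

If $\phi$ is differentiable at an interior point, then (4) forces $\omega(t)=O(t^2)$. The maps in Theorem 1 are therefore nowhere differentiable in the interior. We make no claim about their usefulness in training.

*More on related works.* Assouad [4] embeds $([0,1],|x-y|^\alpha)$ with bounded distortion in $\mathbb R^N$ for $N>1/\alpha$. Applied to each coordinate, this already gives every exponent $\theta<1$ with $2m-2$ channels. David and Toro [8] embed snowflakes of $\mathbb R^d$ in $\mathbb R^{d+1}$ for $\alpha$ near $1$. See [9], [10] for the order of magnitude of the dimension in snowflake embeddings.

The closest results to Theorem 3 are qualitative obstructions at the critical exponent. They include the theorem of Besicovitch and Schoenberg on planar arcs [5], Bates's endpoint form of Sard's theorem [6], and Väisälä's dimension bound for quasisymmetric embeddings [7]. Kapovich [11] recently used the last of these to exclude the critical exponent for sequences. We know of no earlier sharp rate. The space-filling maps of Badger and Palmer [12] and Shchepin [13] attain the critical Hölder exponent, but they are not injective.

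Our constructions adapt known devices: a Cantor arrangement as in Kaufman [14], Knopp's triangle curve [15], and the folding of a thin box into a thicker one, as in Guth's expanding embeddings [16]. The lower bound combines the Loomis–Whitney inequality [17] with the standard tool of randomly shifted grids.

## IV. Conclusion

With $m\le N\le2m-2$ channels, the exponent in (1) can be raised to $N/(2m-2)$, but only at the price of a logarithmic factor. For $N=2m-2$, condition (5) describes the possible losses exactly. For smaller $N$, the threshold for $p$ lies in $[1,3/2]$, and we have not determined it.

## Appendix: Proofs of theoretical results

We first prove the packing theorem. We then give two constructions and deduce the remaining statements. The positive constants $c,C$ may change from line to line.

### A. The packing theorem

In this subsection, constants depend only on $d$ and $N$. Put $g_j=\eta_j2^{-\beta j}$. Since $\beta+\kappa=1-\kappa$,
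$$2^{-(1-\kappa)}g_j\le g_{j+1}\le2^{-\beta}g_j .$$
Summing geometric series gives, for every $i$,
$$\sum_{j}g_j\min\{1,2^{j-i}\}\le Cg_i.\tag{7}$$

Let $f$ satisfy (6). After multiplying $f$ by $3$, we may assume that the right side of (6) is $3g_j$.

A *cube of level $j$* is a half-open dyadic subcube of $[0,1)^d$ of side $2^{-j}$. For such a cube $I$, let $U(I)$ be the open $g_j$-neighborhood of $f(I\cap\mathbb D_J)$. Define $s_j>0$ by
$$s_j^N=2^{jd}\min_{I\text{ of level }j}\operatorname{vol}U(I).$$
Each $U(I)$ contains a ball of radius $g_j$, so
$$s_j\ge c\,\eta_j.\tag{8}$$

**Lemma 2.** *For $1\le a<b\le J$, we have $s_a^N\ge c\,s_b^{N-1}\sum_{j=a}^b\eta_j$.*

*Proof.* Fix a cube $I$ of level $a$ that attains the minimum. Let $\mathcal K$ consist of its subcubes $K$ of level $b$ whose lower corner $x_K$ lies in $2^{1-b}\mathbb Z^d$. There are $2^{(b-a-1)d}$ of them. For each one, choose an open set $\Omega_K\subseteq U(K)$ of volume exactly $2^{-bd}s_b^N$, by intersecting $U(K)$ with a half-space.

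For distinct $K,K'\in\mathcal K$, define $i=i(K,K')$ by
$$2^{1-i}\le\|x_K-x_{K'}\|<2^{2-i}.$$
Then $a<i\le b$. Points of $K$ and $K'$ are at distance at least $2^{1-i}-2^{-b}\ge2^{-i}$. Therefore
$$\operatorname{dist}(\Omega_K,\Omega_{K'})\ge3g_i-2g_b\ge g_i.\tag{9}$$
In particular, the sets $\Omega_K$ are disjoint, and their union $\Omega$ has volume $2^{-(a+1)d}s_b^N$.

For each $j\in[a,b]$, take a uniformly shifted grid of half-open cells of side $2^{-j}$ in $\mathbb R^d$. Group the cubes $K$ according to the cell containing $x_K$, and call the union of the sets $\Omega_K$ in one group a *piece*. A group has at most $2^{(b-j)d}$ members, so every piece $P$ satisfies
$$\operatorname{vol}P\le2^{-jd}s_b^N=(2^{-\beta j}s_b)^N.$$
Two cubes $K,K'$ fall into different groups with probability at most $\min\{1,4d\,2^{j-i(K,K')}\}$.

We now count, in two ways, the pieces met by lines parallel to the coordinate axes. Let $\pi_l$ be the projection of $\mathbb R^N$ that deletes coordinate $l$. The Loomis–Whitney inequality [17] states that $(\operatorname{vol}P)^{N-1}\le\prod_l\operatorname{vol}_{N-1}(\pi_lP)$ for bounded open $P$. By the inequality of arithmetic and geometric means,
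$$\frac1N\sum_l\operatorname{vol}_{N-1}(\pi_lP)\ge(\operatorname{vol}P)^{1-1/N}\ge\frac{2^{\beta j}}{s_b}\operatorname{vol}P.$$
Let $n_j(\Lambda)$ be the number of pieces met by a line $\Lambda$. Write $\int\mathrm d\Lambda$ for Lebesgue integration over the lines parallel to an axis, averaged over the $N$ axes. Sum the last inequality over the pieces, multiply by $g_j$, sum over $j$, and take expectations. This gives
$$\int\sum_{j=a}^bg_j\,\mathbb E\,n_j(\Lambda)\,\mathrm d\Lambda\ge\frac{\operatorname{vol}\Omega}{s_b}\sum_{j=a}^b\eta_j.\tag{10}$$

For the opposite estimate, fix a line $\Lambda$ that meets $\Omega$. Choose one point from each nonempty set $\Lambda\cap\Omega_K$. List these points in order along $\Lambda$ as $z_1,\dots,z_M$, with cubes $K_1,\dots,K_M$. Put $i_r=i(K_r,K_{r+1})$ for $r<M$, and $i_M=a$. The number $n_j(\Lambda)$ is at most one plus the number of consecutive pairs in different groups. Hence, by (7),
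$$\sum_{j=a}^bg_j\,\mathbb E\,n_j(\Lambda)\le\sum_{j=a}^bg_j\Big(1+\sum_{r<M}\min\{1,4d\,2^{j-i_r}\}\Big)\le C\sum_{r=1}^Mg_{i_r}.$$

Consider the segment of $\Lambda$ that runs forward from $z_r$ and has length $(1-2^{-\beta})g_{i_r}$. These $M$ segments are disjoint by (9). They lie in $U(I)$, because $z_r$ is within $g_b$ of $f(I\cap\mathbb D_J)$ and each length is at most $(1-2^{-\beta})g_a\le g_a-g_b$. So $\sum_rg_{i_r}$ is at most $C$ times the length of $\Lambda\cap U(I)$.

By Fubini's theorem, the left side of (10) is at most $C\operatorname{vol}U(I)=C2^{-ad}s_a^N$. Substituting the volume of $\Omega$ proves the lemma. ∎

*Proof of Theorem 3.* Put $H_a=\sum_{j=a}^J\eta_j$. We show by downward induction on $a$ that $s_a\ge\varepsilon H_a$ for a small $\varepsilon=\varepsilon(d,N)>0$.

If $\eta_a\ge H_a/2$, which includes the case $a=J$, this follows from (8). Otherwise, let $b$ be the largest index with $H_b\ge H_a/2$. Then $b>a$ and $\sum_{j=a}^b\eta_j\ge H_a/2$. Lemma 2 and the induction hypothesis give
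$$s_a^N\ge c\,(\varepsilon H_a/2)^{N-1}(H_a/2)\ge(\varepsilon H_a)^N,$$
provided that $\varepsilon\le2^{-N}c$. This completes the induction.

The diameter $R$ of $f(\mathbb D_J)$ is at least $3g_1$. Thus, for a cube $I$ of level $1$, the set $U(I)$ lies in a ball of radius $2R$. It follows that $R\ge cs_1\ge cH_1$, which is the lower bound.

For the upper bound, set $\eta_j=0$ for $j>J$. The binary digits of $x_1,\dots,x_d$ in positions $(n-1)N+1,\dots,nN$ form a block of $dN$ bits. Encode this block bijectively as $w_n(x)\in\{0,\dots,2^d-1\}^N$. Define
$$f(x)=\sum_{n\ge1}2^{-d(n-1)}E_n\,w_n(x),\qquad E_n=\sum_{l\ge n}\eta_{(l-1)N+1}.$$
Every coordinate of $f$ lies in $[0,2^dH_1]$.

Suppose that $\|x-y\|\ge2^{-j}$, and let $n$ be the first block in which $x$ and $y$ differ. Then $(n-1)N+1\le j$. In some coordinate, block $n$ contributes a difference of at least $2^{-d(n-1)}E_n$. All later blocks together contribute at most $2^{-d(n-1)}E_{n+1}$. Therefore
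$$|f(x)-f(y)|\ge2^{-d(n-1)}\eta_{(n-1)N+1}\ge2^{-\beta j}\eta_j.\qquad∎$$

### B. A planar curve

The following is a quantitative form of Knopp's construction [15].

**Lemma 3.** *Let $\epsilon_j\ge0$ with $\sum_{j\ge1}\epsilon_j\le1/6$. There is a curve $\gamma:[0,1]\to\mathbb R^2$ such that, for $x\ne y$,*
$$\frac{\epsilon_{n+1}}{16}|x-y|^{1/2}\le|\gamma(x)-\gamma(y)|\le6|x-y|^{1/2},$$
*where $2^{-n}\ge|x-y|$ is the length of the shortest closed dyadic interval containing $x$ and $y$.*

*Proof.* Let $T$ be the triangle with vertices $A=(0,0)$, $B=(1,0)$ and $P=(\frac12,\frac12)$. Define affine maps of $T$ into itself by
$$F_j^0:(A,B,P)\mapsto\big(A,P,(\tfrac12-\epsilon_j,0)\big),\qquad F_j^1:(A,B,P)\mapsto\big(P,B,(\tfrac12+\epsilon_j,0)\big).$$
Each linear part differs from $2^{-1/2}$ times an orthogonal matrix by a matrix of norm $2\epsilon_j$. Its singular values thus lie in $2^{-1/2}[1-3\epsilon_j,1+3\epsilon_j]$. Consequently, a composition of $n$ such maps with distinct indices $j$ multiplies all distances by factors in $2^{-n/2}[\frac12,2]$.

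There are continuous curves $\gamma_j:[0,1]\to T$ from $A$ to $B$ with
$$\gamma_j(x)=F_j^0\gamma_{j+1}(2x)\quad(x\le\tfrac12),\qquad\gamma_j(x)=F_j^1\gamma_{j+1}(2x-1)\quad(x\ge\tfrac12).$$
To obtain them, start the recursion at level $M$ with the segment $AB$ and take the uniform limit as $M\to\infty$. Let $\gamma=\gamma_1$.

A dyadic interval of length $2^{-l}$ has an image of diameter at most $2\cdot2^{-l/2}$. If $2^{-l-1}<|x-y|\le2^{-l}$, then $x$ and $y$ lie in equal or adjacent such intervals. This gives the upper bound.

For the lower bound, first let $2^{-l-1}\le x\le2^{-l}$. The point $\gamma_{j+l}(2^lx)$ lies in $F^1_{j+l}T$, at distance at least $1/2$ from $A$. The maps $F^0_i$ fix $A$, so $|\gamma_j(x)-A|\ge\frac14\sqrt x$. Symmetrically, $|\gamma_j(x)-B|\ge\frac14\sqrt{1-x}$. One more step of the recursion gives
$$|\gamma_j(x)-P|\ge\tfrac18|x-\tfrac12|^{1/2}.$$

Next, let $z\in F_j^0T$ and $z'\in F_j^1T$ lie at depths $h$ and $h'$ below $P$. Their first coordinates differ by at least $2\epsilon_j(h+h')$, which is at least $\epsilon_j(|z-P|+|z'-P|)$. Hence
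$$|\gamma_j(x)-\gamma_j(y)|\ge\frac{\epsilon_j}8|x-y|^{1/2}\qquad\text{for }x\le\tfrac12\le y.$$
For general $x\ne y$, rescale their shortest dyadic interval to $[0,1]$ and use this estimate with $j=n+1$. Applying the first $n$ affine maps then gives the claim. ∎

### C. Folding with fewer channels

When $N<2d$, the $d$ coordinates cannot each have their own plane. We instead fold them in turn into shared directions. Each fold must waste little area and must not shrink small distances.

**Lemma 4.** *There is an absolute constant $C$ with the following property. If $0<g\le h'$ and $h\ge Ch'$, then there are a map $\sigma:\mathbb R\times[-h',h']\to\mathbb R\times[-h,h]$ and a number $\lambda\ge1$ such that*
$$|\lambda h'/h-1|\le C(h'/h+g/h')$$
*and, for all $z,z'$,*

*(i) $\min\{|z-z'|,g\}\le|\sigma(z)-\sigma(z')|\le3|z-z'|$;*

*(ii) the first coordinates satisfy $|\sigma_1(z)-z_1/\lambda|\le Ch$;*

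*(iii) if $|\sigma(z)-\sigma(z')|\le h'$, then $|z-z'|\le Ch$.*

*Proof.* Rescale so that $h'+g=1$, and put $\ell=2\sqrt5(h-8)$. For $j\in\mathbb Z$, call the segment $\{2j\}\times[4j,\ell+4j]$ *leg $j$*. Join the top of leg $0$ to the top of leg $1$ by the following *turn*:

- the quarter circle with center $(-2,\ell)$ from $(0,\ell)$ to $(-2,\ell+2)$;
- the left half circle with center $(-2,\ell+4)$, ending at $(-2,\ell+6)$;
- the segment to $(0,\ell+6)$;
- the quarter circle with center $(0,\ell+4)$, ending at $(2,\ell+4)$.

Reflect this turn through the midpoint of leg $1$ to join the bottoms of legs $1$ and $2$. Translating by multiples of $(4,8)$ gives a periodic curve with a continuous unit normal $\mathbf n$. Parametrize it as $\Gamma(x)$, with $\Gamma(0)=0$, at speed $1$ on the legs and speed $2$ on the turns. The parameter period is $\tau=2\ell+4\pi+2$. Define
$$\sigma(x,y)=\Gamma(x)+y\,\mathbf n(x),\qquad|y|<1.$$

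This map is injective. Indeed, the rectangles around the legs are disjoint. The four parts of the first turn give annular sectors and a rectangle, which meet each other and legs $0,1$ only along the joining cross-sections. They lie in $(-5,3)\times[\ell,\ell+7)$. This box misses its own translates by nonzero multiples of $(4,8)$, and it misses the rectangles around all other legs. The bottom turns are symmetric, and they are far from the top turns because $\ell$ is large.

The map $\sigma$ is piecewise smooth. Its singular values are $1,1$ on the legs, $2,1$ on the straight parts of the turns, and $2\pm y,1$ on the arcs. So $\sigma$ is $3$-Lipschitz, and it is a homeomorphism onto an open set with a locally $1$-Lipschitz inverse.

Now let $z,z'\in\mathbb R\times[-h',h']$ with $|\sigma(z)-\sigma(z')|<g$. Lift the segment from $\sigma(z)$ to $\sigma(z')$, starting at $z$. The lift is no longer than the segment, so it stays in a compact subset of $\mathbb R\times(-1,1)$ and can be continued to the end. It ends at $z'$ by injectivity. This proves (i).

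The first coordinate of $\sigma(x,y)$ is $4x/\tau+O(1)$, which proves (iii).

Finally, the legs lie in a strip of width $\ell/\sqrt5$ parallel to $(4,8)$, and the image of $\sigma$ is within distance $8$ of the legs. So the image lies in a parallel strip of half-width $h$. Apply a rigid motion that takes this strip to $\mathbb R\times[-h,h]$, the period vector to $(4\sqrt5,0)$, and the origin to the vertical axis. Properties (i) and (iii) are unaffected. Put $\lambda=\tau/(4\sqrt5)=h+O(1)$. Since $h'=1-g$, the estimate for $\lambda$ holds. The function $\sigma_1(z)-z_1/\lambda$ is periodic and is $O(h)$ on one period, which proves (ii). ∎

**Lemma 5.** *Let $1\le d<N$, $\beta=d/N$ and $p>3/2$. There is a map $f:[0,1]^d\to\mathbb R^N$ that is $\alpha$-Hölder for every $0<\alpha<\beta$ and satisfies*
$$|f(x)-f(y)|\ge c\,u^\beta\log^{-p}(e/u),\qquad u=\|x-y\|>0 .$$

*Proof.* Here constants may depend on $d,N,p$, and $\asymp$ means equality up to such constants. Put $k=N-d$ and $a=2p/3>1$, and set
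$$h_n=(n!)^{-a/k},\qquad g_n=h_{n+2k}.$$
Call the first $d$ coordinates of $\mathbb R^N$ *long* and index them modulo $d$. Call the other $k$ coordinates *short* and index them modulo $k$. Let $R_n$ be the slab in which short coordinate $r$ lies in $[-h_r,h_r]$ for $n\le r<n+k$.

Fix a large $n_0$. For $n\ge n_0$, take the map of Lemma 4 with $(h,h',g)=(h_n,h_{n+k},g_n)$, and call its factor $\lambda_n$. Apply it to long coordinate $n$ and short coordinate $n$, keeping the other coordinates fixed. This gives a map $S_n:R_{n+1}\to R_n$ with
$$\min\{|z-z'|,g_n\}\le|S_n(z)-S_n(z')|\le3|z-z'|.\tag{11}$$

*The scales.* Put $\rho_n=1$ for $n_0\le n<n_0+d$, and $\rho_{n+d}=\lambda_n\rho_n$. By Lemma 4,
$$\log\lambda_n=a\log n+\frac{a(k+1)}{2n}+O(n^{-a}+n^{-2}).$$
The same expansion holds for $\log(\tilde\rho_{n+d}/\tilde\rho_n)$, where $\tilde\rho_n=(n!)^{a/d}n^{a(k-d)/(2d)}$. The errors are summable because $a>1$, so $\rho_n\asymp\tilde\rho_n$. With $\Delta_n=h_{n+k}/\rho_n$, we obtain
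$$\Delta_n\asymp h_n/\rho_{n+d},\qquad\Delta_n^\beta\asymp h_nn^{-a/2},\qquad g_n\asymp h_nn^{-2a}\asymp\Delta_n^\beta n^{-p}.\tag{12}$$

*The limit.* For $x\in\mathbb R^d$, let $\xi_n(x)\in R_n$ have long coordinates $\rho_rx_r$ for $n\le r<n+d$, and zero short coordinates. By (ii), $|S_n\xi_{n+1}(x)-\xi_n(x)|\le Ch_n$. Since $\sum_n3^nh_n<\infty$, the limits
$$f_n(x)=\lim_{M\to\infty}S_n\cdots S_{M-1}\,\xi_M(x)\in R_n$$
exist, and $f_n=S_nf_{n+1}$.

Let $n\le r<n+d$. In this composition, only $S_r,S_{r+d},\dots$ change long coordinate $r$. Applying (ii) to each of them, and using $\lambda_i\ge1$, we see that this coordinate satisfies
$$|f_n(x)_r-\rho_rx_r|\le C(h_r+h_{r+d}+\cdots)\le Ch_r.\tag{13}$$

*Separation.* We claim that, for some constant $C_1$ and all $n>n_0$,
$$|f_n(x)-f_n(y)|\le g_{n-1}\ \Longrightarrow\ \|x-y\|\le C_1\Delta_n.\tag{14}$$
Assume the left side and fix $n\le r<n+d$.

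If $r\ge n+k$, then (13) gives $\rho_r|x_r-y_r|\le g_{n-1}+Ch_r\le Ch_{n+k}$. As $\rho_r\ge c\rho_n$, we get $|x_r-y_r|\le C\Delta_n$.

If $r<n+k$, then $S_n,\dots,S_{r-1}$ fix both coordinates on which $S_r$ acts. In that plane, $f_r(x)$ and $f_r(y)$ are therefore within $g_{n-1}\le h_{r+k}$ of each other. By (iii), the corresponding coordinates of $f_{r+1}(x)$ and $f_{r+1}(y)$ differ by at most $Ch_r$. Now (13), applied to $f_{r+1}$ with index $r+d$, gives $\rho_{r+d}|x_r-y_r|\le Ch_r$. By (12), $|x_r-y_r|\le C\Delta_r\le C\Delta_n$. This proves (14).

*The two estimates.* Let $f=f_{n_0}$ and $0<u=\|x-y\|\le\min\{1,C_1\Delta_{n_0}\}$. Choose the least $n>n_0$ with $C_1\Delta_n<u$. Then $u\le C_1\Delta_{n-1}$, and hence $n\le C\log(e/u)$. By (11), (14) and (12),
$$|f(x)-f(y)|\ge\min\{|f_n(x)-f_n(y)|,\,g_{n-1}\}=g_{n-1}\ge c\,u^\beta\log^{-p}(e/u).$$
In the other direction, (12) and (13) give $|f_{n-1}(x)-f_{n-1}(y)|\le Ch_{n-1}$. Since $h_n$ decays like a power of $n!$, for each $\alpha<\beta$ we obtain
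$$|f(x)-f(y)|\le C3^nh_{n-1}\le C_\alpha\Delta_n^\alpha\le C_\alpha u^\alpha.$$
Restricting $f$ to a small cube and rescaling the cube completes the proof. ∎

### D. From the geometric results to graphs

*Proof of Lemma 1.* The right inequality of (3) follows from (2). For the left one, let $\bar\delta$ be the average of $\delta(\mu_u,\mu_v)$ over the edges. We may assume that $\bar\delta>0$. The edges with $\delta\ge\bar\delta/2$ carry at least half of the sum of these distances. On each of them,
$$\omega(c\delta)\ge(2\delta/\bar\delta)\,\omega(c\bar\delta/2).$$
Thus $\mathcal Q_{G,\phi}/|\mathcal E|\ge c\,\omega(c\bar\delta/2)$. Finally, $\bar\delta\ge\mathcal T_G/(2|\mathcal E|)$ by (2). ∎

From now on, let $d=m-1$ and identify a distribution with the vector of its first $d$ probabilities. The simplex then contains $[0,1/d]^d$, and
$$\|\mu-\nu\|\le\delta(\mu,\nu)\le\sum_{s=1}^d|\mu(s)-\nu(s)|\le2\delta(\mu,\nu).\tag{15}$$

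*Proof of Theorem 1.* (a) Let $\phi$ satisfy (4), and put $f(x)=\phi(x/d)$ for $x\in[0,1]^d$. The image of $f$ has diameter at most $1$. For a sufficiently large $j_0$, (4) and (15) show that $f$ satisfies (6) with
$$\eta_j=2^{-j_0}\eta(2^{-j-j_0}).$$
Since $\eta$ is slowly varying, we may also take $j_0$ so large that $\eta_{j+1}\ge2^{-\kappa}\eta_j$ for all $j$. Theorem 3 bounds $\sum_{j\le J}\eta_j$ independently of $J$, and (5) follows.

(b) Apply Lemma 3 with $\epsilon_{n+1}=c\,\eta(2^{-n})$, where $c$ is small enough that the sum is at most $1/6$. Define
$$\phi(\mu)=\tfrac19\big(\gamma(\mu(1)),\dots,\gamma(\mu(d))\big)\in\mathbb R^{2d}.\tag{16}$$
By (15), $|\phi(\mu)-\phi(\nu)|^2\le\frac{72}{81}\delta(\mu,\nu)$. Put $u=\|\mu-\nu\|$, so that $u\ge\delta(\mu,\nu)/d$. A coordinate attaining this maximum gives $|\phi(\mu)-\phi(\nu)|^2\ge c\,u\,\eta(u)^2$. Hence (4) holds, and Lemma 1 applies.

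(c) Here $\beta>1/2$, so the map of Lemma 5 is $1/2$-Hölder. By (15), a small multiple of its restriction to the simplex satisfies (4). Lemma 1 applies again. ∎

*Proof of Theorem 2.* For the upper bound, let $J=1+\lfloor\log_2q\rfloor$. Use (16) with $\epsilon_j=1/(6J)$ for $j\le J$ and $\epsilon_j=0$ otherwise. Distinct multiples of $1/q$ have $n+1\le J$ in Lemma 3. By (15),
$$\frac{\delta(\mu,\nu)}{81(96J)^2}\le|\phi(\mu)-\phi(\nu)|^2\le\delta(\mu,\nu).$$
Summing over the edges and using (2) gives $D(m,q)\le162(96J)^2$.

For the lower bound, we may assume that $q\ge2d$, since $D(m,q)\ge1$. Put $J=\lfloor\log_2(q/d)\rfloor$ and $\rho=2^J/q$. For $x\in\mathbb D_J$, the distribution $\rho x$ has probabilities that are multiples of $1/q$. Suppose that $\phi$ has approximation factor $D$, and let $f(x)=\sqrt{D/\rho}\,\phi(\rho x)$. The single edge and (15) give
$$\|x-y\|\le|f(x)-f(y)|^2\le dD.$$
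Theorem 3 with $\eta_j=1$ yields $\sqrt{dD}\ge cJ$. ∎

*Proof of Corollary 1.* Let $J=\lfloor\min\{\log_2n,(\alpha-\beta)^{-1}\}\rfloor\ge1$, where $\beta=d/N$. Restrict $f$ to a subgrid with $2^J$ points per side, rescale this subgrid to $\mathbb D_J$, and multiply $f$ by $2^{-\alpha J}$. The image now has diameter at most $D$. For $j\le J$ we have $2^{-\alpha j}\ge\frac12\,2^{-\beta j}$, so (6) holds with $\eta_j=1/2$. Theorem 3 gives $D\ge cJ$.

For $\alpha=1/2$ and $N=2d$, the matching upper bound follows by applying the curve from the proof of Theorem 2, with $q=n$, to each coordinate of $x/n$ and rescaling. ∎

## References

[1] F. Ji, S. H. Lee, K. Zhao, W. P. Tay, and J. Yang, "Distributional signals for node classification in graph neural networks," arXiv:2304.03507, 2023.

[2] J. Kleinberg and É. Tardos, "Approximation algorithms for classification problems with pairwise relationships: Metric labeling and Markov random fields," *J. ACM*, vol. 49, 2002.

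[3] O. Angel and Y. Spinka, "Pairwise optimal coupling of multiple random variables," arXiv:1903.00632, 2019.

[4] P. Assouad, "Plongements lipschitziens dans $\mathbb R^n$," *Bull. Soc. Math. France*, vol. 111, 1983.

[5] A. S. Besicovitch and I. J. Schoenberg, "On Jordan arcs and Lipschitz classes of functions defined on them," *Acta Math.*, vol. 106, 1961.

[6] S. M. Bates, "Toward a precise smoothness hypothesis in Sard's theorem," *Proc. Amer. Math. Soc.*, vol. 117, 1993.

[7] J. Väisälä, "Quasisymmetric embeddings in Euclidean spaces," *Trans. Amer. Math. Soc.*, vol. 264, 1981.

[8] G. David and T. Toro, "Reifenberg flat metric spaces, snowballs, and embeddings," *Math. Ann.*, vol. 315, 1999.

[9] A. Naor and O. Neiman, "Assouad's theorem with dimension independent of the snowflaking," *Rev. Mat. Iberoam.*, vol. 28, 2012.

[10] A. Naor and K. Ren, "A threshold phenomenon for embeddings of Euclidean snowflakes and impossibility of dimension reduction," arXiv:2609.01079, 2026.

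[11] I. Kapovich, "Sequence distortion for metric spaces," arXiv:2607.23713, 2026.

[12] M. Badger and K. Palmer, "Space-filling surfaces: sharp Hölder continuous parameterizations from squares to cubes," arXiv:2608.21246, 2026.

[13] E. V. Shchepin, "On surfaces, that fill the space," arXiv:2610.36766, 2026.

[14] R. Kaufman, "A singular map of a cube onto a square," *J. Differential Geom.*, vol. 14, 1979.

[15] K. Knopp, "Einheitliche Erzeugung und Darstellung der Kurven von Peano, Osgood und v. Koch," *Arch. Math. Phys.*, vol. 26, 1917.

[16] L. Guth, "The width-volume inequality," *Geom. Funct. Anal.*, vol. 17, 2007.

[17] L. H. Loomis and H. Whitney, "An inequality related to the isoperimetric inequality," *Bull. Amer. Math. Soc.*, vol. 55, 1949.
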